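\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

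\title[The Zakai equation of singularly controlled systems]{Uniqueness for the Zakai Equation of Singularly Controlled Systems with Accumulating Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the filtering of a diffusion steered, through a state-dependent matrix, by an observation-adapted semimartingale control whose jump times may accumulate. The coefficients of the signal are locally Lipschitz with linear growth, and the sensor is measurable and locally bounded. One further growth condition is imposed if the control has a martingale part. For every initial law, we prove that the unnormalized filter is the only solution of the Zakai equation with values in the finite nonnegative measures. This settles the case of accumulating jumps, which Calvia and Ferrari left open for additive controls, and removes their boundedness, fuel, moment and density hypotheses from the uniqueness statement. Square-integrable densities are propagated if the coefficients are globally Lipschitz, the sensor is bounded and the jump maps have uniformly Lipschitz inverses. Finally, uniqueness can fail among signed measures, even for a bounded sensor and a Lipschitz continuous additive control.
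\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Stochastic filtering; singular control; Zakai equation; pathwise uniqueness; signed measures.

\smallskip
\noindent\textbf{AMS 2020:} 93E11, 60G35, 60H15.

\section{Introduction}

We consider a filtering problem on a finite horizon $[0,T]$ in which a hidden signal $X$ is steered by a control $\nu$, chosen on the basis of a noisy observation $Y$. Formally,
\begin{equation}\label{eq:intro}
\left\{
\begin{aligned}
\dd X_t&=b(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W_t+g(t,X_{t^-})\,\dd\nu_t,\qquad X_{0^-}\sim\xi,\\
\dd Y_t&=h(t,X_t)\,\dd t+\dd\widetilde B_t,
\end{aligned}\right.
\end{equation}
where $W$ and $\widetilde B$ are independent Brownian motions. The control is adapted to the filtration of $Y$ and need not be absolutely continuous in time. The unnormalized conditional law $\rho_t$ of $X_t$ solves a linear equation, the Zakai equation. In order to use $\rho$ as the state of a control problem with full information, one has to know that this equation determines $\rho$. This is needed for every admissible control, since the optimal one is not known in advance.

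Without singular controls, uniqueness is classically proved by duality \cite{Ben}, by filtered martingale problems \cite{KO}, by functional-analytic arguments \cite{LH}, or by $L^2$ estimates for mollified solutions \cite{KX}; see \cite{BC} for an account, and \cite{KS,KN} for the extension of the second method to singular martingale problems.

Calvia and Ferrari \cite{CF} derived the filtering equations of \eqref{eq:intro} for additive controls ($g=I$) whose total variation is bounded by a constant. Their uniqueness theorem \cite[Theorem 4.7]{CF} concerns nonnegative solutions. It assumes that $b$ and $\sigma$ are bounded and Lipschitz, that $h$ is bounded, that $\xi$ has a third moment and a square-integrable density, and that the jump times of $\nu$ do not accumulate. They leave the removal of the last condition as an open problem.

The closest other results known to us concern random coefficients without a singular term. For $h=0$, Coghi and Gess \cite{CG} treat smooth coefficients by duality, and Lacker, Shkolnikov and Zhang \cite{LSZ} treat Lipschitz coefficients by a superposition principle. Crisan and Pardoux \cite{CP} allow correlated and degenerate observation noise, under boundedness and smoothness assumptions. Xiong, Xu and Yang \cite{XXY} allow independent noises and coefficients of linear growth that depend on an observation-predictable input. They obtain uniqueness among solutions whose mass is of class (D) and which have a polynomial moment of order depending on the dimension. Filtering equations with predictable jump times are derived in \cite{ST}, and filtering densities for jump diffusions are studied in \cite{DGG}. When $g=I$, the substitution $X-\nu$ trades the singular term for random coefficients. This reduction is not available for a general matrix $g$, and we do not use it.

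\subsection{Methodology and main results}

We work under a reference probability and let $\nu$ be any semimartingale of the observation filtration. We assume that $b,\sigma,g$ are locally Lipschitz with linear growth and that $h$ is locally bounded. If $\nu$ has a martingale part, we also impose a growth condition on the product of $g$ and $h$ (Assumption \ref{hyp}). The matrix $\sigma$ may be degenerate, and all coefficients may depend on the past of the observation. After checking that $\rho$ solves the Zakai equation (Theorem \ref{th:zakai}), we prove three results.

\begin{enumerate}
\item For every initial law, $\rho$ is the only solution with values in the finite nonnegative measures (Theorem \ref{th:unique}). No condition is placed on the number, times or sizes of the jumps. No moment or density is required of the competing solution.
\item Suppose in addition that $b,\sigma,g$ are globally Lipschitz, $h$ is bounded and the jump maps have uniformly Lipschitz inverses. If $\xi$ has a density in $L^2$, then $\rho$ has a density that is c\`adl\`ag in $L^2$ (Theorem \ref{th:density}). For $g=I$ the condition on the jumps is automatic, and the $L^2$ estimate does not depend on $\nu$.
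\item Nonnegativity cannot be dropped. There is a system satisfying all the hypotheses of \cite[Theorem 4.7]{CF} whose Zakai equation has infinitely many solutions with values in the finite signed measures (Theorem \ref{th:signed}).
\end{enumerate}
The first two results together contain \cite[Theorem 4.7]{CF}.

The method of Kurtz and Xiong \cite{KX}, which is followed in \cite{CF}, estimates the mollified difference of two solutions in $L^2$ of Lebesgue measure. We estimate it in $L^2$ of the \emph{sum of the two solutions}. The resulting quantity is always bounded by the total mass. All commutators, including those created by jumps, are controlled by one conditional variance, which vanishes with the mollification parameter. Hence no Gronwall argument is needed, and the jumps can be summed wherever they occur. The use of the ratio of two solutions is familiar for Fokker--Planck equations \cite[Chapter 9]{BKRS}. Commutator estimates go back to \cite{DL}, and to \cite{LL} for diffusions, and the cancellation in Lemma \ref{lem:comm}(c) is a weighted form of the one in \cite{KX}.

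Section \ref{sec:model} sets up the model, and Section \ref{sec:zakai} derives the Zakai equation. The three results are in Section \ref{sec:unique}. Appendix \ref{app} contains the technical proofs.

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and Frobenius norms, $M^*$ for the transpose, and $M:N=\operatorname{tr}(MN^*)$. For a measure $\mu$ we put $\mu(\varphi)=\int\varphi\,\dd\mu$. Finite measures carry the topology of weak convergence, and $H=L^2(\R^m)$. The symbol $\int_0^t$ means $\int_{[0,t]}$. For a c\`adl\`ag process $a$ of finite variation, $|a|$ is its variation and $a^c$ its continuous part. Constants $C$ may change from line to line.

\section{Model formulation}\label{sec:model}

Let $\xi$ be a probability measure on $\R^m$. Let $(\Omega,\mathcal F,\P)$ be the completed product of $(\R^m,\xi)$ and two Wiener spaces, with coordinates $X_{0^-}$, $W$ and $B$. The Brownian motions $W$ and $B$ have dimensions $d$ and $n$. We use the augmented natural filtration, and we denote by $\bbY=(\cY_t)$ the augmented filtration of $B$ alone. Under the reference probability $\P$ the observation is $Y=B$. The model $\dd Y=\gamma(t)\,\dd B$ of \cite{CF}, where $\gamma^{-1}$ is deterministic and bounded, reduces to this one on replacing $h$ by $\gamma^{-1}h$.

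The control is an $\R^{m'}$-valued c\`adl\`ag $\bbY$-semimartingale $\nu$ with $\nu_{0^-}=0$. By martingale representation,
\[
\nu_t=a_t+\int_0^t\alpha_s\,\dd B_s ,
\]
where $a$ is c\`adl\`ag, $\bbY$-adapted and of finite variation, and $\alpha$ is $\bbY$-predictable. We put
\[
A_t=t+|a|_t+\int_0^t\norm{\alpha_s}^2\,\dd s<\infty .
\]
In a Brownian filtration every adapted c\`adl\`ag process is predictable, hence locally bounded. We can therefore fix increasing $\bbY$-stopping times $\tau_N\le T$ such that each $A_{\tau_N}$ is bounded and $\P(\tau_N=T)\to1$.

The coefficients $b,\sigma,g,h$ take values in $\R^m$, $\R^{m\times d}$, $\R^{m\times m'}$, $\R^n$. They are functions of $(\omega,t,x)$, measurable for the product of the $\bbY$-predictable and the Borel $\sigma$-algebras. We set
\[
\kappa(t,x)=g(t,x)\alpha_t,\qquad \Phi_t(x)=x+g(t,x)\Delta\nu_t .
\]

\begin{assumption}\label{hyp}
There are constants $K$ and $L_R$, $R>0$, such that for all $(\omega,t)$:
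\begin{enumerate}
\item[(i)] $\norm{b(t,x)}+\norm{\sigma(t,x)}+\norm{g(t,x)}\le K(1+\norm x)$ for all $x$;
\item[(ii)] on $\{\norm x\le R\}$ the functions $b,\sigma,g$ are $L_R$-Lipschitz in $x$, and $\norm h\le L_R$;
\item[(iii)] $\norm{\kappa(t,x)h(t,x)}\le K\norm{\alpha_t}(1+\norm x)$ for all $x$.
\end{enumerate}
\end{assumption}

Condition (iii) is void when $\nu$ has finite variation. It also holds if $h$ is bounded, or if $g$ is bounded and $h$ has linear growth.

By (i) and (ii), the first equation in \eqref{eq:intro} has a unique strong solution $X$ (see, e.g., \cite{GK}). Define
\[
\eta_t=\exp\Big\{\int_0^th(s,X_s)\cdot\dd B_s-\frac12\int_0^t\norm{h(s,X_s)}^2\,\dd s\Big\}.
\]
If $A_T$ is bounded, $\eta$ is a martingale by Proposition \ref{prop:mart}. Whenever $\eta$ is a martingale, \eqref{eq:intro} holds under $\widetilde\P=\eta_T\P$, with $\widetilde B=B-\int_0^\cdot h(s,X_s)\,\dd s$.

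\section{The Zakai equation}\label{sec:zakai}

The unnormalized filter and its normalization are
\[
\rho_t(\varphi)=\E[\eta_t\varphi(X_t)\mid\cY_t],\qquad \pi_t=\rho_t/\rho_t(1).
\]
If $\eta$ is a martingale, $\pi_t$ is the $\widetilde\P$-conditional law of $X_t$ given $\cY_t$, by Bayes' formula. In general, stopping $\nu$ at $\tau_N$ does not change $X$, $\eta$ or $\rho$ on $[0,\tau_N]$, so this interpretation holds up to each $\tau_N$.

For smooth $\varphi$ let
\[
\cA_t\varphi=(b+\kappa h)\cdot\nabla\varphi+\tfrac12(\sigma\sigma^*+\kappa\kappa^*):\nabla^2\varphi,
\qquad \cH_t\varphi=\kappa^*\nabla\varphi+h\varphi .
\]
We shall use the following bound on the jumps. If $\psi$ is a Lipschitz map from $\R^m$ to a normed space that vanishes for $\norm x>R$, where $R\ge1$, then
\begin{equation}\label{eq:jumpbound}
\sup_x\norm{\psi(\Phi_t(x))-\psi(x)}\le4K\big(\norm\psi_\infty+R\operatorname{Lip}\psi\big)\norm{\Delta\nu_t}.
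\end{equation}
This is clear if $K\norm{\Delta\nu_t}>1/2$. Otherwise $\norm{\Phi_t(x)}\ge(\norm x-1)/2$, so only points with $\norm x\le2R+1$ matter, and for these $\norm{\Phi_t(x)-x}\le4KR\norm{\Delta\nu_t}$.

\begin{definition}\label{def:sol}
Let $\mathbb G\supseteq\bbY$ be a filtration satisfying the usual conditions, possibly on an extension of $\Omega$, for which $B$ is a Brownian motion. A \emph{solution of the Zakai equation} is a $\mathbb G$-adapted c\`adl\`ag process $\zeta$ with values in the finite signed measures on $\R^m$, with deterministic initial value $\zeta_{0^-}$, such that for every $\varphi\in C_c^\infty(\R^m)$, almost surely for all $t\in[0,T]$,
\begin{equation}\label{eq:zakai}
\begin{split}
\zeta_t(\varphi)={}&\zeta_{0^-}(\varphi)+\int_0^t\zeta_s(\cA_s\varphi)\,\dd s+\int_0^t\zeta_s(g^*\nabla\varphi)\cdot\dd a^c_s\\
&+\sum_{0\le s\le t}\zeta_{s^-}(\varphi\circ\Phi_s-\varphi)+\int_0^t\zeta_s(\cH_s\varphi)\cdot\dd B_s .
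\end{split}
\end{equation}
\end{definition}

A weakly c\`adl\`ag path is bounded in total variation. Thus all terms are well defined, by Assumption \ref{hyp} and \eqref{eq:jumpbound}. Comparing jumps for countably many $\varphi$ shows that, almost surely,
\begin{equation}\label{eq:push}
\zeta_t=\zeta_{t^-}\circ\Phi_t^{-1},\qquad t\in[0,T].
\end{equation}
In particular the mass $\zeta_t(1)$ is continuous. For $g=I$ and $\alpha=0$, equation \eqref{eq:zakai} is \cite[(3.8)]{CF} with fewer test functions, so every solution in the sense of \cite{CF} is a solution in our sense.

\begin{theorem}\label{th:zakai}
Under Assumption \ref{hyp}, $\rho$ has a version that is a nonnegative $\bbY$-adapted solution of \eqref{eq:zakai} with $\rho_{0^-}=\xi$. Its mass is strictly positive.
\end{theorem}

\begin{proof}
By stopping $\nu$ at $\tau_N$ we may assume that $A_T$ is bounded. Let $\E^0$ denote integration with respect to $(X_{0^-},W)$. We use the standard rule that, for predictable $U$ with $\E\int_0^TU_s^2\,\dd s<\infty$,
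\begin{equation}\label{eq:proj}
\E^0\int_0^tU_s\,\dd B^i_s=\int_0^t\E^0U_s\,\dd B^i_s,\qquad \E^0\int_0^tU_s\,\dd W^i_s=0
\end{equation}
(see \cite[Lemma 3.21]{BC}).

\smallskip\noindent\textbf{Step 1. (Approximation)}
Let $T_j=\inf\{t:\norm{X_t}>j\}$, $\eta^j_t=\eta_{t\wedge T_j}$ and $\rho^j_t(\varphi)=\E^0[\eta^j_t\varphi(X_t)]$. Since $\sup_t\eta_t^j$ has all moments, $\rho^j$ is c\`adl\`ag, with $\rho^j_{t^-}(\varphi)=\E^0[\eta^j_t\varphi(X_{t^-})]$. By Proposition \ref{prop:mart} and Scheff\'e's lemma, $\eta^j_T\to\eta_T$ in $L^1$. The total variation of $\rho^j_t-\rho^i_t$ is at most $\E^0|\eta^j_t-\eta^i_t|$, which is a continuous $\bbY$-submartingale. By Doob's inequality, $\rho^j$ converges in probability, in total variation and uniformly in $t$, to a c\`adl\`ag version of $\rho$. Its mass is the martingale $\E[\eta_T\mid\cY_t]$, which is strictly positive.

\smallskip\noindent\textbf{Step 2. (Projection and limit)}
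Let $\cA^j_s,\cH^j_s$ be the operators obtained on replacing $h$ by $h\ind_{s\le T_j}$. For $\varphi\in C_c^\infty$, It\^o's formula gives
\begin{align*}
\eta^j_t\varphi(X_t)={}&\varphi(X_{0^-})+\int_0^t\eta^j_s\cA^j_s\varphi(X_s)\,\dd s+\int_0^t\eta^j_s(g^*\nabla\varphi)(X_s)\cdot\dd a^c_s\\
&+\sum_{0\le s\le t}\eta^j_s(\varphi\circ\Phi_s-\varphi)(X_{s^-})\\
&+\int_0^t\eta^j_s\cH^j_s\varphi(X_s)\cdot\dd B_s+\int_0^t\eta^j_s(\sigma^*\nabla\varphi)(X_s)\cdot\dd W_s .
\end{align*}
Apply $\E^0$. Since $\nu$ and the coefficients are functionals of $B$, Fubini's theorem handles the terms of finite variation, and \eqref{eq:proj} handles the others. Hence $\rho^j$ satisfies \eqref{eq:zakai} up to errors in the $\dd s$ and $\dd B$ integrands, which are bounded by
\[
C(1+\norm{\alpha_s})\,\E^0[\eta^j_T\ind_{T_j\le T}].
\]
The last factor tends to zero in $L^1$ by Proposition \ref{prop:mart}. The functions $\cA_s\varphi$, $g^*\nabla\varphi$, $\varphi\circ\Phi_s-\varphi$ and $\cH_s\varphi$ are bounded by constant multiples of $1+\norm{\alpha_s}^2$, $1$, $\norm{\Delta\nu_s}$ and $1+\norm{\alpha_s}$, respectively. By Step 1, each term converges in probability to the corresponding term for $\rho$.
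\end{proof}

\section{Uniqueness of the solution to the Zakai equation}\label{sec:unique}

We mollify with the probability density $k(x)=c_m(1+\norm x^2)^{-m-3}$, which has a finite fourth moment. Its rescalings $k_\eps(x)=\eps^{-m}k(x/\eps)$ satisfy
\begin{gather}
\norm{\nabla^ik_\eps(x)}\le C(\eps+\norm x)^{-i}k_\eps(x),\qquad i=1,2,\label{eq:k1}\\
k_\eps(x')\ge\lambda^{-2m-6}k_\eps(x)\qquad\text{if }\norm{x'}\le\lambda\norm x,\ \lambda\ge1.\label{eq:k2}
\end{gather}
We write $k^z(y)=k_\eps(z-y)$.

Let $\mu\ne0$ be a finite nonnegative measure with compact support, and let $D$ be a Borel function with $|D|\le1$. Define
\[
w(z)=\mu(k^z),\qquad f(z)=\frac{\mu(Dk^z)}{w(z)},\qquad e(y,z)=D(y)-f(z),
\]
and
\begin{equation}\label{eq:SXi}
S_\eps=\int f^2w\,\dd z,\qquad \Xi_\eps=\iint e(y,z)^2k^z(y)\,\mu(\dd y)\,\dd z=\mu(D^2)-S_\eps .
\end{equation}
For a differential operator $\cO$ acting in the variable $y$, put
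\begin{align*}
G(\cO)&=\iint\big(2f(z)D(y)-f(z)^2\big)\,\cO k^z(y)\,\mu(\dd y)\,\dd z,\\
Q(\cO)&=\int\frac1{w(z)}\Big(\int e(y,z)\,\cO k^z(y)\,\mu(\dd y)\Big)^2\dd z .
\end{align*}
For $\mu=0$ we set $f$, $S_\eps$, $\Xi_\eps$, $G$ and $Q$ equal to zero. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:comm}
Let $v:\R^m\to\R^m$ be bounded and $L$-Lipschitz, and let $\ell\in L^4(\mu)$. With $C$ depending only on $m$:
\begin{enumerate}
\item[(a)] $0\le\Xi_\eps\le\mu(1)$, and $\Xi_\eps\to0$ as $\eps\to0$;
\item[(b)] $|G(v\cdot\nabla)|\le CL\,\Xi_\eps^{1/2}\mu(1)^{1/2}$;
\item[(c)] $G\big(\frac12vv^*:\nabla^2+\ell v\cdot\nabla\big)+Q(v\cdot\nabla+\ell)\le C\,\Xi_\eps^{1/2}\big(L^4\mu(1)+\mu(\ell^4)\big)^{1/2}$;
\item[(d)] for every bounded Borel function $\tilde f$,
\[
\iint\big(2\tilde f(z)D(y)-\tilde f(z)^2\big)k^z(y+v(y))\,\mu(\dd y)\,\dd z\le S_\eps+CL\,\Xi_\eps .
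\]
\end{enumerate}
\end{lemma}

We also need cutoffs. Fix $\theta\in C_c^\infty(\R^m)$ with $0\le\theta\le1$ and $\theta=1$ on the unit ball, and let $\chi_R=\theta(\cdot/R)^4$. By Assumption \ref{hyp}(i),(iii) and \eqref{eq:jumpbound},
\begin{equation}\label{eq:cut}
|\cA_s\chi_R|\le C(1+\norm{\alpha_s}^2),\qquad\norm{g^*\nabla\chi_R}\le C,\qquad|\chi_R\circ\Phi_s-\chi_R|\le C\norm{\Delta\nu_s},
\end{equation}
with $C$ independent of $R\ge1$. The three left-hand sides tend to zero pointwise as $R\to\infty$.

\subsection{The case of nonnegative solutions}

For finite nonnegative measures $\mu^1,\mu^2$, consider the triangular discrimination
\[
\mathfrak d(\mu^1,\mu^2)=\int\Big(\frac{\dd(\mu^1-\mu^2)}{\dd(\mu^1+\mu^2)}\Big)^2\dd(\mu^1+\mu^2).
\]
It vanishes exactly when $\mu^1=\mu^2$.

\begin{proposition}\label{prop:contr}
Let Assumption \ref{hyp} hold, and let $\zeta^1,\zeta^2$ be nonnegative solutions of \eqref{eq:zakai} for the same filtration $\mathbb G$. Then
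\[
\E\,\mathfrak d(\zeta^1_t,\zeta^2_t)\le\mathfrak d(\zeta^1_{0^-},\zeta^2_{0^-}),\qquad t\in[0,T].
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. (Localization)}
The processes $\mu=\zeta^1+\zeta^2$ and $\zeta=\zeta^1-\zeta^2$ are solutions. We have $\zeta_s=D_s\mu_s$ and $\zeta_{s^-}=D_{s^-}\mu_{s^-}$ with densities bounded by $1$. Let
\[
\tau=t\wedge\tau_N\wedge\inf\{s:\mu_s(1)\ge N\},
\]
so that $A$ and $\mu(1)$ are bounded on $[0,\tau]$. Fix $R\ge1$ and write $\chi=\chi_R$. Below, $C_R$ may depend on $R$ and $N$, but not on $\eps$. Denote by $S_{\eps,s}$ and $\Xi_{\eps,s}$ the quantities \eqref{eq:SXi} for the measure $\chi\mu_s$ and the function $D_s$, and likewise at $s^-$. They are measurable in $(\omega,s)$, because $S_{\eps,s}$ is an explicit function of $(\zeta_s,\mu_s)$ and $\mu_s(\chi D_s^2)=\lim_{\eps\to0}S_{\eps,s}$.

Let $v_1,\dots,v_{d+n}$ be the columns of $(\sigma,\kappa)$. Let $h_1=\dots=h_d=0$, and let $h_{d+1},\dots,h_{d+n}$ be the components of $h$. Put $\ell_l=h_l+v_l\cdot\nabla\chi/\chi$ on $\{\chi>0\}$, and $\ell_l=0$ elsewhere. Then
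\begin{equation}\label{eq:leib}
\begin{aligned}
\cA_s(\chi\varphi)&=\varphi\cA_s\chi+\chi\Big[b\cdot\nabla\varphi+\sum_{l=1}^{d+n}\big(\tfrac12v_lv_l^*:\nabla^2\varphi+\ell_lv_l\cdot\nabla\varphi\big)\Big],\\
\cH_s(\chi\varphi)&=\chi\,\big(v_l\cdot\nabla\varphi+\ell_l\varphi\big)_{l>d}.
\end{aligned}
\end{equation}
Since $\chi\norm{\nabla\chi/\chi}^4$ is bounded, $\mu_s(\chi\ell_l^4)\le C_R(1+\norm{\alpha_s}^4)$ for $s\le\tau$. On a ball containing the support of $\chi$, the functions $b,\sigma,g$ agree with their compositions with the projection onto that ball. These compositions are bounded and globally Lipschitz, and we use them when applying Lemma \ref{lem:comm} to $\chi\mu_s$.

\smallskip\noindent\textbf{Step 2. (It\^o's formula)}
Fix $z$ and $\delta>0$. Let $u_s=\zeta_s(\chi k^z)$, $w_s=\mu_s(\chi k^z)$ and $f^\delta=u/(w+\delta)$. The function $u^2/(w+\delta)$ has gradient $(2f^\delta,-(f^\delta)^2)$, and $|f^\delta|\le1$ on the convex cone $\{|u|\le w\}$. In It\^o's formula for $u_s^2/(w_s+\delta)$, the second-order term is
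\[
\frac{\norm{\zeta_s(\cH_s(\chi k^z))-f^\delta_s\,\mu_s(\cH_s(\chi k^z))}^2}{w_s+\delta}\,\dd s .
\]
The stochastic integral stopped at $\tau$ is a martingale, since its integrand is bounded by a multiple of $1+\norm{\alpha_s}$. Uniformly in $\delta$, the first-order $\dd s$ integrand, the $\dd a^c$ integrand and the jump are bounded by
\[
3\mu_s(|\cA_s(\chi k^z)|),\qquad3\mu_s(\norm{g^*\nabla(\chi k^z)}),\qquad3\mu_{s^-}(|(\chi k^z)\circ\Phi_s-\chi k^z|).
\]
By \eqref{eq:leib}, \eqref{eq:k1} and Cauchy--Schwarz, the second-order integrand is at most
\[
C\sum_{l>d}\mu_s\big(\chi k^z(\norm{v_l}/\eps+|\ell_l|)^2\big).
\]
For fixed $\eps$, the integrals in $z$ of these four bounds are at most constant multiples of $1+\norm{\alpha_s}^2$, $1$, $\norm{\Delta\nu_s}$ and $1+\norm{\alpha_s}^2$. For the third, apply \eqref{eq:jumpbound} to the $L^1(\R^m)$-valued map $y\mapsto\chi(y)k_\eps(\cdot-y)$. We may thus take expectations, integrate in $z$, and let $\delta\to0$ by dominated convergence. This gives
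\begin{equation}\label{eq:ito}
\E S_{\eps,\tau}=S_{\eps,0^-}+\E\Big[\int_0^\tau I_s\,\dd s+\int_0^\tau J_s\cdot\dd a^c_s+\sum_{0\le s\le\tau}(S_{\eps,s}-S_{\eps,s^-})\Big].
\end{equation}
Here, by \eqref{eq:leib} and $|2fD-f^2|\le3$,
\begin{align*}
I_s&\le3\mu_s(|\cA_s\chi|)+G(b\cdot\nabla)+\sum_{l=1}^{d+n}G\big(\tfrac12v_lv_l^*:\nabla^2+\ell_lv_l\cdot\nabla\big)+\sum_{l>d}Q(v_l\cdot\nabla+\ell_l),\\
\norm{J_s}&\le3\mu_s(\norm{g^*\nabla\chi})+\sum_{i=1}^{m'}|G(g_i\cdot\nabla)|,
\end{align*}
where the $g_i$ are the columns of $g$, and $G,Q$ refer to $(\chi\mu_s,D_s)$. When $\chi\mu_s=0$, both integrands vanish for every $\delta$.

\smallskip\noindent\textbf{Step 3. (Estimates)}
Since $Q\ge0$, we may extend the last sum in the bound for $I_s$ to all $l$. Lemma \ref{lem:comm}(b),(c) then yields
\[
I_s\le3\mu_s(|\cA_s\chi|)+C_R(1+\norm{\alpha_s}^2)\Xi_{\eps,s}^{1/2},\qquad
\norm{J_s}\le3\mu_s(\norm{g^*\nabla\chi})+C_R\Xi_{\eps,s}^{1/2}.
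\]
At a jump time $s$, let $\tilde f$ be the function $f$ associated with $(\chi\mu_s,D_s)$. By \eqref{eq:push},
\[
S_{\eps,s}=\iint\big(2\tilde f(z)D_{s^-}(y)-\tilde f(z)^2\big)\chi(\Phi_s(y))\,k^z(\Phi_s(y))\,\mu_{s^-}(\dd y)\,\dd z .
\]
Replace $\chi(\Phi_s(y))$ by $\chi(y)$, and apply Lemma \ref{lem:comm}(d) to $(\chi\mu_{s^-},D_{s^-})$ with $v=g\Delta\nu_s$. We obtain
\[
S_{\eps,s}-S_{\eps,s^-}\le3\mu_{s^-}(|\chi\circ\Phi_s-\chi|)+C_R\norm{\Delta\nu_s}\,\Xi_{\eps,s^-}.
\]
Now $\Xi_{\eps,s^-}$ is bounded, and it equals $\Xi_{\eps,s}$ outside a countable set of times. So \eqref{eq:ito} gives
\begin{equation}\label{eq:main}
\E S_{\eps,\tau}\le S_{\eps,0^-}+3\,\E\mathcal R_R+C_R\,\E\int_0^\tau\Xi_{\eps,s^-}^{1/2}\,\dd A_s,
\end{equation}
where
\[
\mathcal R_R=\int_0^\tau\mu_s(|\cA_s\chi|)\,\dd s+\int_0^\tau\mu_s(\norm{g^*\nabla\chi})\,\dd|a^c|_s+\sum_{0\le s\le\tau}\mu_{s^-}(|\chi\circ\Phi_s-\chi|).
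\]

\smallskip\noindent\textbf{Step 4. (Limits)}
Let $\eps\to0$ in \eqref{eq:main}. By Lemma \ref{lem:comm}(a) and dominated convergence,
\[
\E\,\mu_\tau(\chi_RD_\tau^2)\le\mu_{0^-}(\chi_RD_{0^-}^2)+3\,\E\mathcal R_R .
\]
By \eqref{eq:cut} and dominated convergence, $\E\mathcal R_R\to0$ as $R\to\infty$. Hence $\E\,\mu_\tau(D^2_\tau)\le\mu_{0^-}(D^2_{0^-})$. Almost surely $\tau=t$ for all large $N$, so Fatou's lemma completes the proof.
\end{proof}

\begin{theorem}\label{th:unique}
Let Assumption \ref{hyp} hold. Let $\xi$ be any probability measure on $\R^m$ and $\nu$ any $\bbY$-semimartingale control. Then every nonnegative solution $\zeta$ of \eqref{eq:zakai} with $\zeta_{0^-}=\xi$ is indistinguishable from $\rho$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:zakai}, $\rho$ is a solution, and it remains one in the filtration of $\zeta$. Proposition \ref{prop:contr} gives $\zeta_t=\rho_t$ almost surely for each $t$. Both processes are c\`adl\`ag.
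\end{proof}

The \emph{Kushner--Stratonovich equation} is \eqref{eq:zakai} with its last term replaced by
\[
\int_0^t\big(\zeta_s(\cH_s\varphi)-\zeta_s(\varphi)\zeta_s(h)\big)\cdot\big(\dd B_s-\zeta_s(h)\,\dd s\big).
\]
We consider it for adapted c\`adl\`ag probability-valued processes such that $\int_0^T\zeta_s(\norm h)^2\,\dd s<\infty$ almost surely.

\begin{corollary}
Under Assumption \ref{hyp}, every such solution of the Kushner--Stratonovich equation that starts from $\xi$ equals $\pi$. If $\int_0^T\pi_s(\norm h)^2\,\dd s<\infty$ almost surely, then $\pi$ is a solution.
\end{corollary}

\begin{proof}
Let $\zeta$ be a solution and let $Z$ be the stochastic exponential of $\int\zeta_s(h)\cdot\dd B_s$. By the product rule, $Z\zeta$ solves \eqref{eq:zakai}. So $Z\zeta=\rho$, and $\zeta=\pi$. For the second claim, take $\varphi=\chi_R$ in \eqref{eq:zakai} and let $R\to\infty$, using \eqref{eq:cut}. This gives $\rho_t(1)=1+\int_0^t\rho_s(h)\cdot\dd B_s$. Now apply It\^o's formula to $\rho_t(\varphi)/\rho_t(1)$.
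\end{proof}

\subsection{The case of a square-integrable initial density}

Theorem \ref{th:unique} allows jumps that destroy densities. For instance, if $g(x)=-x$ and $\Delta\nu_t=1$, then $\rho_t$ is concentrated at the origin. Some condition on the maps $\Phi_t$ is therefore needed in the next result.

\begin{theorem}\label{th:density}
In addition to Assumption \ref{hyp}, suppose that $h$ is bounded, that $b,\sigma$ are $L$-Lipschitz and $g$ is $L_g$-Lipschitz on $\R^m$, and that for some constant $c\in(0,1]$
\[
\norm{\Phi_t(x)-\Phi_t(y)}\ge c\norm{x-y}\qquad\text{for all }\omega,t,x,y .
\]
If $\xi$ has a density $p_{0^-}\in H$, then $\rho_t(\dd x)=p_t(x)\,\dd x$ for a $\bbY$-adapted process $p$ that is c\`adl\`ag in the norm of $H$. If moreover the process
\[
\Lambda_t=t+L_g|a|_t+L_g^2\int_0^t\norm{\alpha_s}^2\,\dd s
\]
is bounded, then $\E\sup_t\norm{p_t}_H^2\le C\norm{p_{0^-}}_H^2$. Here $C$ depends only on the dimensions, $L$, $c$ and the bounds on $h$ and $\Lambda$. In particular, for $g=I$ the estimate holds for every control, with a constant that does not depend on the control.
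\end{theorem}

\begin{proof}
By stopping $\nu$ we may assume that $\Lambda$ is bounded. Let $(X',\eta')$ be a copy of $(X,\eta)$ with an independent initial point and the same driving noise $M=(W,B)$. Let $\E'$ denote integration over the initial points, and put
\[
U^\eps_t=\eta_t\eta'_t\,k_\eps(X_t-X'_t),\qquad N^\eps_t=\E'U^\eps_t,\qquad\varrho_t(\varphi)=\E'[\eta_t\varphi(X_t)] .
\]
At a jump, $\norm{X-X'}$ is multiplied by a factor between $\max\{c,1-\Delta\Lambda\}$ and $1+\Delta\Lambda$. Hence $|\Delta U^\eps_t|\le CU^\eps_{t^-}\Delta\Lambda_t$ by \eqref{eq:k2}. In the continuous terms of It\^o's formula for $U^\eps$, each derivative of $k_\eps$ comes with a difference of coefficients at $X$ and $X'$, so \eqref{eq:k1} applies. After applying $\E'$, as in \eqref{eq:proj}, we find
\[
\dd N^\eps_t=\beta^\eps_t\,\dd\Lambda_t+\gamma^\eps_t\cdot\dd M_t,\qquad|\beta^\eps_t|\le CN^\eps_{t^-},\qquad\norm{\gamma^\eps_t}\le C(1+L_g\norm{\alpha_t})N^\eps_{t^-},
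\]
with $C$ independent of $\eps$. Thus $N^\eps$ is at most $N^\eps_{0^-}e^{C\Lambda_T}$ times the stochastic exponential of a continuous martingale whose bracket is at most $C\Lambda_T$. Since $N^\eps_{0^-}\le\norm{p_{0^-}}_H^2$, Doob's inequality gives
\begin{equation}\label{eq:Nbound}
\E\sup_t(N^\eps_t)^2\le C\norm{p_{0^-}}_H^4 .
\end{equation}

The kernel $k$ is a mixture of centred Gaussian densities, so its Fourier transform satisfies $0<\hat k(\eps y)\uparrow1$ as $\eps\downarrow0$. Therefore
\[
N^\eps_t=(2\pi)^{-m}\int\hat k(\eps y)|\hat\varrho_t(y)|^2\,\dd y\ \uparrow\ N_t:=(2\pi)^{-m}\int|\hat\varrho_t(y)|^2\,\dd y ,
\]
and $N$ also satisfies \eqref{eq:Nbound}. We claim that the convergence is uniform in $t$. By \eqref{eq:Nbound}, the pairs $(\beta^{1/j},\gamma^{1/j})$ are bounded in $L^2(\dd\P\,\dd\Lambda)\times L^2(\dd\P\,\dd t)$. By Mazur's lemma, suitable finite convex combinations of the tails of this sequence converge strongly. The same combinations $\widetilde N^j$ of the processes $N^{1/j}$ then converge in the norm $(\E\sup_t|\cdot|^2)^{1/2}$, and their pointwise limit is $N$. For each $j$ we have $\widetilde N^j\le N^\eps\le N$ when $\eps$ is small. Hence $\E\sup_t(N_t-N^\eps_t)\to0$.

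Since $\sup_t\eta_t$ is integrable, almost surely $\rho_t$ is the average of $\varrho_t$ over $W$ for all $t$. By Plancherel's theorem, Jensen's inequality and $(1-\hat k)^2\le1-\hat k$, the measure $\rho_t$ has a density $p_t\in H$ for all $t$, and
\[
\E\sup_t\norm{p_t}_H^2\le\E\sup_tN_t,\qquad\E\sup_t\norm{p_t-k_\eps*\rho_t}_H^2\le\E\sup_t(N_t-N_t^\eps)\to0 .
\]
The map $y\mapsto k_\eps(\cdot-y)$ is bounded and continuous from $\R^m$ to $H$. So $k_\eps*\rho$ is adapted and c\`adl\`ag in $H$, and the same holds for its uniform limit $p$. Finally, for $g=I$ we may take $L_g=0$ and $c=1$, so that $\Lambda_t=t$.
\end{proof}

\subsection{The case of signed solutions}

The proof of Proposition \ref{prop:contr} uses a nonnegative solution that dominates the difference of two solutions. For signed solutions uniqueness is false. The construction rests on the following lemma, proved in Appendix \ref{app}. In this subsection $T=1$ and $d=n=1$.

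\begin{lemma}\label{lem:cascade}
There are Borel functions $\varsigma:[0,1]\to[0,1]$ and $\Theta:[0,1]\times\R\times C([0,1])\to[-1,1]$, and a continuous $\bbY$-adapted $L^1(\R)$-valued process $z$, such that, in the sense of distributions,
\[
\dd z_t=\tfrac12\varsigma(t)^2\,\partial_x^2z_t\,\dd t+\Theta(t,\cdot,B_{\cdot\wedge t})\,z_t\,\dd B_t,\qquad z_0=0 .
\]
Moreover, $\sup_t\norm{z_t}_{L^1}$ is bounded by a constant, and $\P(z_{1/2}\ne0)\ge1/2$.
\end{lemma}

\begin{theorem}\label{th:signed}
Let $m=m'=2$, $b=0$, $g=I$ and $\sigma(t,x)=(\varsigma(t),0)^*$. There are a deterministic Borel function $h$ with $|h|\le1$ and a $\bbY$-adapted control $\nu$ with $\nu_0=0$ and $1$-Lipschitz paths for which the following holds. Equation \eqref{eq:zakai} has a continuous $\bbY$-adapted signed solution $\zeta$, with total variation bounded by a constant, such that $\zeta_{0^-}=0$ and $\P(\zeta_{1/2}\neq0)\ge1/2$. Consequently, for every $\xi$, the processes $\rho+\lambda\zeta$, $\lambda\in\R$, are distinct solutions with initial value $\xi$.
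\end{theorem}

\begin{proof}
We use the control to store the past of $B$ in the second coordinate of the signal. Let $(q_i,r_i)_{i\ge1}$ enumerate $(\mathbb Q\cap[0,1])\times\mathbb Q$. For $\omega\in C([0,1])$ put
\[
\Psi(t,\omega)=\sum_{i\ge1}4^{-i}(t-q_i)^+\ind_{\omega(q_i)>r_i},
\]
and let $\nu_t=(0,\Psi(t,B))^*$. This process is adapted and $1$-Lipschitz.

We claim that, for $t$ outside a Borel null set $\mathcal Z$, the number $\Psi(t,\omega)$ determines $\omega_{\cdot\wedge t}$. Suppose that $t>0$ and that two paths that differ on $[0,t]$ give the same value. Then there are an index $i_0$ with $q_{i_0}<t$ and numbers $\epsilon_i\in\{-1,0,1\}$ with $\epsilon_{i_0}\ne0$ such that $\sum_{i\ge i_0}4^{-i}\epsilon_i(t-q_i)^+=0$. For $N>i_0$, the partial sum up to $N$ has modulus at most $4^{-N}$. As a function of $t\in(q_{i_0},1]$, this partial sum is monotone, with slope at least $\frac234^{-i_0}$ in modulus. So $t$ lies in a fixed union of at most $3^N$ intervals of length at most $3\cdot4^{i_0-N}$. Intersecting over $N$ and taking the union over $i_0$ proves the claim.

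Thus $(t,\omega)\mapsto(t,\Psi(t,\omega))$ is a Borel injection on the Borel set $\{t\notin\mathcal Z,\ \omega=\omega_{\cdot\wedge t}\}$. By the Lusin--Souslin theorem \cite[Corollary 15.2]{Kec}, it has a Borel image and a Borel inverse. Define $h(t,x_1,x_2)=\Theta(t,x_1,\omega)$ if $(t,x_2)$ is the image of $(t,\omega)$, and $h=0$ otherwise. Then
\[
h(t,x_1,\Psi(t,B))=\Theta(t,x_1,B_{\cdot\wedge t}),\qquad t\notin\mathcal Z .
\]
Let $\zeta_t=z_t(x_1)\,\dd x_1\otimes\delta_{\Psi(t,B)}(\dd x_2)$. Lemma \ref{lem:cascade} and the product rule give \eqref{eq:zakai} for test functions $\varphi_1(x_1)\varphi_2(x_2)$. Their linear span is dense in $C_c^\infty(\R^2)$ for the $C^2$ norm, so $\zeta$ is a solution.
\end{proof}

If $\xi$ is the standard Gaussian law, this system satisfies every hypothesis of \cite[Theorems 4.6 and 4.7]{CF}. The restriction to nonnegative measures is therefore necessary in those theorems too. For the deterministic continuity equation, a gap between signed and nonnegative solutions was found in \cite{BG}, where it is caused by an irregular vector field. Here the coefficients of the signal do not depend on $x$.

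\appendix
\section{Technical results}\label{app}

\begin{proposition}\label{prop:mart}
Let Assumption \ref{hyp} hold, let $A_T$ be bounded, and let $T_j=\inf\{t:\norm{X_t}>j\}$. Then $\E[\eta_{T\wedge T_j}\ind_{T_j\le T}]\to0$, and $\eta$ is a martingale.
\end{proposition}

\begin{proof}
Since $h$ is bounded on balls, $\P_j=\eta_{T\wedge T_j}\P$ is a probability measure. Under $\P_j$, the variable $X_{0^-}$ has law $\xi$, and $(W,B-\int_0^{\cdot\wedge T_j}h(s,X_s)\,\dd s)$ is a Brownian motion. For $V(x)=\log(1+\norm x^2)$, Assumption \ref{hyp}(i),(iii) gives
\[
\cA_sV\le C(1+\norm{\alpha_s}^2),\qquad\norm{\sigma^*\nabla V}+\norm{g^*\nabla V}\le C,\qquad V\circ\Phi_s-V\le C\norm{\Delta\nu_s}.
\]
By It\^o's formula, $V(X_{T\wedge T_j})\le V(X_{0^-})+CA_T+M^j_T$, where $M^j$ is a continuous $\P_j$-martingale with bracket at most $CA_T$. The laws of the right-hand side under $\P_j$ are tight. On $\{T_j\le T\}$ the left-hand side is at least $\log(1+j^2)$. Hence $\P_j(T_j\le T)\to0$, which is the first claim. It follows that $\E\eta_T\ge\P_j(T_j>T)\to1$, so the nonnegative local martingale $\eta$ is a martingale.
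\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comm}]
For a function $F(y,z)$ write
\[
\av F(z)=\frac1{w(z)}\int F(y,z)\,k^z(y)\,\mu(\dd y).
\]
Then $f=\av D$ and $\av e=0$. The function $q=\av{e^2}^{1/2}$ satisfies $q\le1$ and $\int q^2w\,\dd z=\Xi_\eps$. Since the mean minimizes the quadratic error, every bounded Borel function $\psi$ satisfies
\begin{equation}\label{eq:min}
\Xi_\eps\le\iint(D(y)-\psi(z))^2k_\eps(z-y)\,\mu(\dd y)\,\dd z .
\end{equation}

(a) For $\psi\in C_b(\R^m)$, the right-hand side of \eqref{eq:min} tends to $\mu((D-\psi)^2)$, which can be made arbitrarily small. The bounds follow from \eqref{eq:SXi}.

(d) Let $\Phi(y)=y+v(y)$. The left-hand side equals
\[
\mu(D^2)-\iint(D(y)-\tilde f(z))^2k_\eps(z-\Phi(y))\,\mu(\dd y)\,\dd z .
\]
It suffices to show that the double integral is at least $(1-CL)\Xi_\eps$. This is trivial if $L>1/2$ and $C\ge2$. If $L\le1/2$, then $\Phi$ is a bi-Lipschitz bijection of $\R^m$ with Jacobian at least $(1-L)^m$. Substitute $z=\Phi(x)$, and use \eqref{eq:k2} and then \eqref{eq:min} with $\psi=\tilde f\circ\Phi$. The double integral is at least $(1-L)^m(1+L)^{-2m-6}\Xi_\eps$, as required.

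We prepare for (b) and (c). Here $\nabla k_\eps$ and $\nabla^2k_\eps$ are evaluated at $z-y$. Differentiating $wf=\mu(Dk^z)$ gives
\[
w\nabla f=\int e\,\nabla k_\eps\,\dd\mu,\qquad w\nabla^2f=\int e\,\nabla^2k_\eps\,\dd\mu-\nabla w\,\nabla f^*-\nabla f\,\nabla w^* .
\]
By \eqref{eq:k1},
\begin{equation}\label{eq:df}
\norm{\nabla f}\le Cq/\eps,\qquad\norm{\nabla^2f}\le Cq/\eps^2 .
\end{equation}
Put $r=\norm{y-z}/\eps$ and $\bar v=v(y)-v(z)$. Then $\norm{\bar v}\le L\eps r$ and $\int\av{(1+r)^4}w\,\dd z=C\mu(1)$. Note that $2fD-f^2=D^2-e^2$, and that $\int\cO k^z\,\dd z=0$ if $\cO$ has no term of order zero. Integrating by parts in $z$, we get
\begin{align}
G(\ell v\cdot\nabla)&=2\int\av{e\,\ell(y)v(y)}\cdot\nabla f\;w\,\dd z,\label{eq:G1}\\
G(\tfrac12vv^*:\nabla^2)&=\int\Big[\av{e\,v(y)v(y)^*}:\nabla^2f-\av{(v(y)\cdot\nabla f)^2}\Big]w\,\dd z.\label{eq:G2}
\end{align}
There are no boundary terms, here or below, because $\mu$ has compact support and $v$, $f$, $\nabla f$, $\nabla^2f$ are bounded.

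(b) Take $\ell=1$ in \eqref{eq:G1}. Since $\av e=0$, we may replace $v(y)$ by $\bar v$. By \eqref{eq:df} and $|e|\le2$, we get $|G(v\cdot\nabla)|\le CL\int q\av rw\,\dd z$. Now apply Cauchy--Schwarz.

(c) Call a function of $z$ \emph{negligible} if its modulus is at most $Cq\av{L^2(1+r)^2+\ell^2}$. By the Cauchy--Schwarz and Jensen inequalities, its integral against $w\,\dd z$ is bounded by the right-hand side of (c). We write $\simeq$ for equality up to such integrals. Define
\[
U=v(z)\cdot\nabla f,\qquad P=\av{\bar v}\cdot\nabla f,\qquad N=\frac1w\int e\,\bar v\cdot\nabla k_\eps\,\dd\mu .
\]
By \eqref{eq:k1}, $|N|\le CLq$. We evaluate the four terms on the left of (c).

First, $\int e\,(v\cdot\nabla+\ell)k^z\,\dd\mu=w(\av{e\ell}-U-N)$, and $(N-\av{e\ell})^2$ is negligible. Hence
\begin{equation}\label{eq:t1}
Q(v\cdot\nabla+\ell)\simeq\int\big(U^2+2UN-2U\av{e\ell}\big)w\,\dd z .
\end{equation}
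Next, $\av{e\ell\bar v}\cdot\nabla f$ and $\av{(\bar v\cdot\nabla f)^2}$ are negligible by \eqref{eq:df}. Hence
\begin{align}
G(\ell v\cdot\nabla)&\simeq\int2U\av{e\ell}\,w\,\dd z,\label{eq:t2}\\
-\int\av{(v(y)\cdot\nabla f)^2}\,w\,\dd z&\simeq\int\big(-U^2-2UP\big)w\,\dd z.\label{eq:t3}
\end{align}
In the first term of \eqref{eq:G2}, expand $v(y)=v(z)+\bar v$. The part with $v(z)v(z)^*$ vanishes because $\av e=0$, and the part with $\bar v\bar v^*$ is negligible. What remains is $2\int v^*\,\nabla^2f\,V\,\dd z$, where
\[
V=w\av{e\bar v}=\int e\,\bar v\,k^z\,\dd\mu .
\]
Differentiating the three factors and using $\av e=0$ once more gives $\operatorname{div}V=w(N-P)$ almost everywhere. Integration by parts yields
\[
2\int v^*\,\nabla^2f\,V\,\dd z=-2\int U\operatorname{div}V\,\dd z-2\sum_{i,j}\int V_j\,\partial_jv_i\,\partial_if\,\dd z .
\]
The last integrand is bounded by $CL^2q\av rw$. Therefore
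\begin{equation}\label{eq:t4}
\int\av{e\,v(y)v(y)^*}:\nabla^2f\;w\,\dd z\simeq\int\big(-2UN+2UP\big)w\,\dd z .
\end{equation}
The right-hand sides of \eqref{eq:t1}--\eqref{eq:t4} add up to zero, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cascade}]
We construct $z$ and a forcing $F$ such that
\begin{equation}\label{eq:forced}
\dd z=\tfrac12\varsigma^2\partial_x^2z\,\dd t+F\,\dd B,\qquad|F|\le|z|,
\end{equation}
and then take $\Theta=F/z$. The forcing on a cell will be dominated by oscillations that were created earlier on its subcells and that are smoothed out afterwards. The notation of this proof is independent of the rest of the paper.

Let $\Gamma_v$ be the centred Gaussian kernel of variance $v\ge0$. We use the following smoothing estimate. Let the functions $\phi_J$ be bounded by $1$, have zero integral, and be supported in disjoint subintervals $J$ of $[0,1]$ of length at most $\delta$. If $v_J\ge\ell^2$ for all $J$, then, with an absolute constant $C_0$,
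\begin{equation}\label{eq:smooth}
\Big\lVert\sum_J|\Gamma_{v_J}*\phi_J|\Big\rVert_{L^p}\le C_0\,\delta/\ell,\qquad p=1,\infty .
\end{equation}
Indeed, the primitive of $\phi_J$ is bounded by $\delta\ind_J$, and $|\Gamma_v'(x)|\le C(\ell+|x|)^{-2}$ for $v\ge\ell^2$.

\smallskip\noindent\textbf{Step 1. (Parameters)}
Let $\delta_0=\lambda_0=1$. We choose $\delta_j$ recursively, with $\delta_{j-1}/\delta_j$ an integer larger than $1$, and put
\[
t_j=3^{-j}\delta_j,\qquad c_j=\frac{\delta_j^{3/4}}{100},\qquad\ell_j^2=10^{-6}\,3^{-j}\delta_j^4,\qquad\lambda_j=\frac{10\lambda_{j-1}}{c_j}\quad(j\ge1).
\]
The first three formulas are also used for $j=0$. Let $\varkappa=\P(|B_1|\le2)<0.96$. For $j\ge1$ we take $\delta_j$ so small that
\begin{equation}\label{eq:param}
\lambda_j\delta_j\le2^{-j},\qquad\frac{C_0\lambda_{j-1}\delta_j}{\ell_{j-1}}\le\frac{2^{-j}}{1000},\qquad\delta_j^{-1}\varkappa^{\lfloor t_j/(3c_j^2)\rfloor}\le2^{-j-2}.
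\end{equation}
This is possible because $\lambda_j\delta_j=1000\lambda_{j-1}\delta_j^{1/4}$ and $t_j/c_j^2=10^43^{-j}\delta_j^{-1/2}$. The first and third inequalities also hold for $j=0$.

The \emph{cells} of level $j$ are the $\delta_j^{-1}$ intervals $[i\delta_j,(i+1)\delta_j)\subset[0,1)$. The \emph{children} of a cell are the cells of the next level that it contains. Each cell of level $j$ receives a left-open time \emph{slot} of length $t_j$, starting with $(0,1]$ at level $0$. The slot of a cell $I$ is cut into three equal parts.
\begin{itemize}
\item The first part is divided into the slots of the children of $I$.
\item The second part is the \emph{window} of $I$. We call its left endpoint $s_I$.
\item On the third part we set $\varsigma^2=3\ell_j^2/t_j\le1$, so that it contributes variance $\ell_j^2$.
\end{itemize}
All the windows and third parts are pairwise disjoint. Outside the third parts we set $\varsigma=0$. The total variance contributed by the levels $i\ge j$ is
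\[
V_j=\sum_{i\ge j}\ell_i^2/\delta_i\le2\cdot10^{-6}\delta_j^3 .
\]

\smallskip\noindent\textbf{Step 2. (Construction)}
Let $E_j$ be the set of points at distance at least $\delta_j/8$ from $(\delta_j/2)\mathbb Z$. It fills one half of each interval of this grid. For a cell $I$ of level $j$, let $\psi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. The function
\[
f_I=\lambda_j\psi_I\ind_{E_{j+1}}
\]
has zero integral.

Say that $I$ \emph{fails} if $|B_t-B_{s_I}|<c_j$ throughout its window. Considering increments over consecutive intervals of length $c_j^2$, we see that this has probability at most $\varkappa^{\lfloor t_j/(3c_j^2)\rfloor}$. By \eqref{eq:param}, no cell fails with probability at least $1/2$. Let $\vartheta$ be the infimum of the right endpoints of the windows of failing cells, with $\vartheta=1$ if there is none. Let $e_I$ be the minimum of $\vartheta$, the right endpoint of the window of $I$, and the first time after $s_I$ at which $|B_t-B_{s_I}|=c_j$. These are stopping times. Define
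\begin{gather*}
\beta_I(t)=\int_0^t\ind_{(s_I,e_I]}(s)\,\dd B_s,\qquad v_I(t)=\int_{s_I}^{s_I\vee t}\varsigma(s)^2\,\dd s,\\
z_t=\sum_{j\ge0}\ \sum_{I\text{ of level }j}\beta_I(t)\,\Gamma_{v_I(t)}*f_I,\qquad F_t=\sum_If_I\,\ind_{(s_I,e_I]}(t).
\end{gather*}
Note that $|\beta_I|\le c_j$ for cells of level $j$.

At time $t$, call a cell \emph{old} if the slot of its parent has ended, and \emph{fresh} otherwise. The cell of level $0$ is always fresh. By \eqref{eq:smooth} and \eqref{eq:param}, the old cells of level $i\ge1$ contribute to $z_t$ at most
\begin{equation}\label{eq:old}
c_i\lambda_i\,C_0\delta_i/\ell_{i-1}\le2^{-i}/100
\end{equation}
in both $L^1$ and $L^\infty$. The fresh cells $J$ of level $i\ge1$ with $\beta_J(t)\ne0$ are children of the single cell of level $i-1$ whose slot contains $t$. They contribute at most $c_i\lambda_i\delta_{i-1}=10\lambda_{i-1}\delta_{i-1}\le20\cdot2^{-i}$ in $L^1$. So the series over the levels converges in $L^1$, uniformly in $(t,\omega)$. Thus $z$ is adapted, continuous and bounded in $L^1$, and $z_0=0$.

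Since $\varsigma=0$ on windows, the term of $z$ indexed by $I$ solves the equation in \eqref{eq:forced} with forcing $f_I\ind_{(s_I,e_I]}$. The windows are disjoint and $\norm{f_I}_{L^1}\le1$, so we may sum over $I$. This gives the equation in \eqref{eq:forced}.

\smallskip\noindent\textbf{Step 3. (Domination)}
Let $I$ have level $j$, let $t\le\vartheta$ lie in its window, and let $x\in I\cap E_{j+1}$. We claim that
\begin{equation}\label{eq:dom}
|z_t(x)|\ge\lambda_j .
\end{equation}
By \eqref{eq:old}, the old cells contribute at most $1/100$ to $z_t(x)$. Fresh cells of levels $i\ge j+2$ contribute nothing, since $t$ lies in no slot of level larger than $j$. A contributing fresh cell $J$ of level $i\le j+1$ has $v_J(t)\le V_i$, since only third parts of levels at least $i$ occur between $s_J$ and $t$.

Consider a level $i\le j$. At most three of its cells are at distance less than $\delta_i$ from $x$. By Chebyshev's inequality, the sum of $\Gamma_{v_J(t)}*\ind_J(x)$ over its contributing fresh cells is at most $3+V_i/\delta_i^3\le4$. Since $c_i\le1/100$ and $\lambda_i\ge1000\lambda_{i-1}$, the fresh cells of levels $i\le j$ contribute at most
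\[
4\sum_{i\le j}c_i\lambda_i\le\lambda_j/10 .
\]

There remain the children $J$ of $I$. Their windows ended strictly before $t\le\vartheta$, so none of them failed. Hence $\beta_J(t)=\pm c_{j+1}$, and $\ell_{j+1}^2\le v_J(t)\le V_{j+1}$. Their contribution is
\[
10\lambda_j\sum_J\pm\,\Gamma_{v_J(t)}*(\psi_J\ind_{E_{j+2}})(x).
\]
The function $\psi_J(\ind_{E_{j+2}}-\frac12)$ has zero integral on each interval of the grid $(\delta_{j+2}/2)\mathbb Z$. By \eqref{eq:smooth} and \eqref{eq:param}, replacing $\ind_{E_{j+2}}$ by $\frac12$ changes the sum by at most $10^{-3}$. Each $\psi_J$ is constant on the open interval of radius $\delta_{j+1}/8$ about $x$. By Chebyshev's inequality, removing the convolutions then changes the sum by at most $64V_{j+1}/\delta_{j+1}^3\le10^{-3}$. What is left is $\sum_J\pm\frac12\psi_J(x)=\pm\frac12$. The children therefore contribute at least $4\lambda_j$ in modulus, and \eqref{eq:dom} follows.

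\smallskip\noindent\textbf{Step 4. (Conclusion)}
By \eqref{eq:dom}, $|F_t(x)|\le|z_t(x)|$ wherever $F_t(x)\ne0$. Set $\Theta=F_t(x)/z_t(x)$ there, and $\Theta=0$ elsewhere. Each $\beta_I(t)$ is an increment of $B$, so the whole construction is pathwise, and $\Theta$ is a Borel function of $(t,x,B_{\cdot\wedge t})$. Finally, $t=1/2$ lies in the window of the cell of level $0$. If no cell fails, \eqref{eq:dom} gives $|z_{1/2}|\ge1$ on $[0,1)\cap E_1$.
\end{proof}

\end{document}
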